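\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}
\newcommand{\tri}{\triangle}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Quantization on a nonuniform stretched Sierpi\'nski triangle]{A corrected induction formula for optimal quantization on a nonuniform stretched Sierpi\'nski triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be the self-similar measure with ratios $\frac14,\frac14,\frac12$ and probabilities $\frac15,\frac15,\frac35$ on the nonuniform stretched Sierpi\'nski triangle. Pandey and Roychowdhury stated an induction formula for its optimal sets of $n$-means under squared Euclidean error. As printed, the formula fails in passing from six points to seven, because a weight $\frac{96}{47}$ is missing. We prove the formula with this weight for every $n$, and show that it produces all optimal sets. The proof allows mass to be discarded at a price, which settles all $n\geq5$ by one estimate. It makes no symmetry assumption on optimal sets and can be checked by hand.
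\end{abstract}
\maketitle

\section{Introduction}
Quantization asks how well a probability measure can be represented by finitely many points. Its history is surveyed in \cite{GN}, and its mathematical theory is developed in \cite{GL}.

\begin{defi}
Let $P$ be a Borel probability measure on $\R^2$ with infinite compact support. The \emph{distortion error} of a finite set $\alpha$ is $V(P;\alpha):=\int d(x,\alpha)^2\,dP$, where $d(x,\alpha):=\min_{a\in\alpha}\|x-a\|$. The \emph{$n$th quantization error} is
\[V_n:=\inf\{V(P;\alpha):1\leq\card(\alpha)\leq n\}.\]
The minimizers are the \emph{optimal sets of $n$-means}, and $\mathcal C_n$ denotes their collection.
\end{defi}

The \emph{Voronoi region} of $a\in\alpha$ is the convex set $\{x:\|x-a\|=d(x,\alpha)\}$. A \emph{Voronoi partition} is a Borel partition, indexed by $\alpha$, whose cells lie in the corresponding regions up to null sets. We quote only the following standard facts (see \cite[Section~4]{GL}).

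\begin{prop}\label{standard}
Optimal sets of $n$-means exist and have exactly $n$ elements. Their Voronoi regions have positive mass and overlap in null sets, and each element is the centroid of its region.
\end{prop}

Graf and Luschgy \cite{GL2} found all optimal sets for the classical Cantor distribution. They showed that an optimal set splits among the first-level pieces and then used induction, and we keep this plan. Kreitmeier \cite{K} treated uniform distributions on Cantor-like sets in higher dimensions, under separation and monotonicity conditions. L.~Roychowdhury \cite{LR} gave an induction formula for a nonuniform Cantor distribution. Planar examples were studied by \c C\"omez and M.~K.~Roychowdhury \cite{CR} and by M.~K.~Roychowdhury \cite{R}.

From now on $P=\frac15P\circ S_1^{-1}+\frac15P\circ S_2^{-1}+\frac35P\circ S_3^{-1}$, where
\[S_1(x)=\tfrac14x,\qquad S_2(x)=\tfrac14x+(\tfrac34,0),\qquad S_3(x)=\tfrac12x+(\tfrac14,\tfrac{\sqrt3}4).\]
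Its support is the \emph{nonuniform stretched Sierpi\'nski triangle}. The main theorem of Pandey and Roychowdhury \cite[Theorem~3.10]{PR} says that an optimal set of $(n+1)$-means is obtained from an optimal set of $n$-means by dividing a cell of largest error. A cell here is either one triangle of the construction or a pair of triangles. This statement is false for $n=6$ (Remark~\ref{counter}). It becomes true when the error of a pair is multiplied by $\frac{96}{47}$ before the comparison. That factor appears in \cite[Lemma~3.9]{PR} but not in the theorem. It is the corrected statement that we prove.

\subsection{Delineation}
Section~2 describes the candidates for the optimal sets. Section~3 gives the matching lower bounds and ends with the induction formula, Theorem~\ref{main}. Section~4 counts the optimal sets and gives the counterexample to the unweighted formula.

\subsection{Significance of the work}
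The difficulty is to show that, for $n\geq3$, no optimal cell takes mass from two first-level triangles. The argument in \cite{PR} locates the optimal points case by case. It assumes that they are symmetrically placed, uses an infinite sequence of numerical exclusions for $n=2$, and omits part of the verification for $n\geq4$. Here we allow mass to be discarded at a price. A cell that meets several triangles can then be trimmed to one of them at no loss, so for $n\geq5$ no point has to be located. The cases $n\leq4$ rest on two inequalities for affine functions, Lemmas~\ref{affine} and~\ref{corner}.

The candidates and their errors are those of \cite{PR}. Prices for unserved points come from facility location \cite{CKMN}, and a related truncation of the distance is used for asymptotic bounds in \cite[Section~14]{GL}. The function $F$ below is the Lagrangian familiar from tree pruning \cite{CLG}. The function $\phi$ in Proposition~\ref{small} is an approximate dual certificate, in the spirit of \cite{ABC}, and the passage to vertices there is the classical Edmundson--Madansky bound.

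\section{Basic definitions and lemmas}
We change coordinates by $(x_1,x_2)\mapsto(32x_1-16,\,32x_2/\sqrt3-8)$ and use the norm
\[\|x\|^2:=x_1^2+3x_2^2.\]
This multiplies every error by $1024$ and preserves optimality. The mappings become
\[S_1(x)=\tfrac14x+(-12,-6),\qquad S_2(x)=\tfrac14x+(12,-6),\qquad S_3(x)=\tfrac12x+(0,4).\]
Let $w_1=w_2=\frac1{80}$ and $w_3=\frac3{20}$ be the products of probability and squared ratio. Their sum is $\frac7{40}$. Let $\tri$ be the triangle with vertices $(\pm16,-8)$ and $(0,8)$. For a possibly empty word $\omega=\omega_1\cdots\omega_k$ over $\{1,2,3\}$, put $S_\omega:=S_{\omega_1}\circ\cdots\circ S_{\omega_k}$, $\tri_\omega:=S_\omega(\tri)$ and $w_\omega:=w_{\omega_1}\cdots w_{\omega_k}$. The $P$-centroids of $\tri_\omega$ and $\tri_{\omega1}\cup\tri_{\omega2}$ are written $a(\omega)$ and $a(\omega1,\omega2)$.

\begin{lemma}\label{moments}
The measure $P$ has mean $0$, and $\int x_1^2\,dP=\frac{768}{11}$, $\int x_2^2\,dP=\frac{320}{11}$, $\int x_1x_2\,dP=0$. Hence $V:=V_1=\frac{1728}{11}$.
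\end{lemma}
\begin{proof}
By self-similarity the mean equals $\frac25$ times itself. The three second moments satisfy $y=\frac7{40}y+b$ with $b=57.6$, $24$ and $0$, respectively.
\end{proof}

Thus $a(\omega)=S_\omega(0)$. We shall use the following data. The reflection $x_1\mapsto-x_1$ preserves $P$ and gives the data for $\tri_2$ and $\tri_{32}$.
\[\begin{array}{c|c|c|c|c}
\omega&\text{vertices of }\tri_\omega&P(\tri_\omega)&a(\omega)&w_\omega\\ \hline
1&(-16,-8),\ (-8,-8),\ (-12,-4)&1/5&(-12,-6)&1/80\\
3&(-8,0),\ (8,0),\ (0,8)&3/5&(0,4)&3/20\\
31&(-8,0),\ (-4,0),\ (-6,2)&3/25&(-6,1)&3/1600\\
33&(-4,4),\ (4,4),\ (0,8)&9/25&(0,6)&9/400
\end{array}\]

For a Borel set $C\subset\tri$ let $E(C):=\min_b\int_C\|x-b\|^2dP$, so that $E(S_\omega C)=w_\omega E(C)$. If $C$ has mass $p>0$ and centroid $z$, then
\begin{equation}\label{E}
E(C)=\int_C\|x\|^2dP-p\|z\|^2=\frac1{2p}\int_C\int_C\|x-y\|^2\,dP\,dP.
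\end{equation}

\begin{defi}
The sets $\tri_\omega$ and $\tri_{\omega1}\cup\tri_{\omega2}$ are called \emph{blocks}. They form a binary tree with root $\tri$. The children of $\tri_\omega$ are $\tri_{\omega1}\cup\tri_{\omega2}$ and $\tri_{\omega3}$, and the children of $\tri_{\omega1}\cup\tri_{\omega2}$ are its two triangles. The \emph{gain} of a block $G$ with children $G',G''$ is $g(G):=E(G)-E(G')-E(G'')$. A finite family of blocks is \emph{greedy} if no block outside it has a larger gain than a block in it.
\end{defi}

\begin{note}\label{upper}
By \eqref{E}, $g(\tri_\omega)=72w_\omega$ and $g(\tri_{\omega1}\cup\tri_{\omega2})=57.6w_\omega$. List the gains of all blocks in decreasing order, with multiplicity:
\[(g_1,g_2,\dots)=(72,\ 57.6,\ 10.8,\ 8.64,\ 1.62,\ 1.296,\ 0.9,\ 0.9,\ 0.72,\ 0.72,\ 0.243,\dots).\]
Put $U_n:=V-g_1-\dots-g_{n-1}$. In particular $U_3=\frac7{40}V$.

A child has a strictly smaller gain than its parent, so a greedy family $\Gamma$ of $n-1$ blocks contains all ancestors of its members. Start from $\tri$ and divide each block of $\Gamma$ into its children. This leaves $n$ blocks, the \emph{leaves} of $\Gamma$. They partition the support of $P$, and their errors add up to $U_n$. Writing $\alpha(\Gamma)$ for the set of their centroids, we get $V_n\leq V(P;\alpha(\Gamma))\leq U_n$.
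\end{note}

\begin{lemma}\label{lagrange}
For $\lambda>0$ let $F(\lambda):=\min_{k\geq1}(U_k+k\lambda)$. Then $F(g_n)=U_n+ng_n$, and $F(\lambda)=\sum_{j=1}^3w_jF(\lambda/w_j)$ whenever $\lambda\leq57.6$.
\end{lemma}
\begin{proof}
We have $U_k+k\lambda=V+\lambda-\sum_{i<k}(g_i-\lambda)$. This gives the first claim, and also $F(\lambda)=V+\lambda-\sum_i(g_i-\lambda)_+$. The numbers $w_jg_i$ are exactly $g_3,g_4,\dots$, with multiplicity. So both sides of the second claim equal $\frac7{40}V+3\lambda-\sum_{i\geq3}(g_i-\lambda)_+$.
\end{proof}

\begin{defi}
Let $n\geq0$, and let $\pi\geq0$ be a Borel function, called the \emph{price}. Partition the support of $P$ into Borel \emph{cells} $C_1,\dots,C_n$ and a \emph{discarded set} $Q$, any of which may be empty. The \emph{cost} of the partition is $\sum_iE(C_i)+\int_Q\pi\,dP$, and $V_n[\pi]$ is the infimum of these costs. Clearly $V_n[\pi]$ increases with $\pi$ and is at most $V_n$ for $n\geq1$.
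\end{defi}

\section{Optimal sets of $n$-means for all $n\geq2$}
We begin with the inequality that governs two-means.

\begin{lemma}\label{affine}
If $f(x)=ux_1+vx_2-t$, then $\big(\int|f|\,dP\big)^2\leq68u^2+24v^2+t^2$. For $v\neq0$, equality is possible only if $f=v(x_2+1)$.
\end{lemma}
\begin{proof}
By continuity, scaling and reflection, assume $v=1$ and $u\geq0$. Put $\rho:=\Var f=(320+768u^2)/11$. Since $(\int|f|\,dP)^2=\rho+t^2-\Var|f|$, we must show that
\begin{equation}\label{target}
\Var|f|\geq(56+20u^2)/11.
\end{equation}
Let $N_G$ be the mean of $|f|$ on $G$, and write $N_\omega$ when $G=\tri_\omega$. For disjoint sets $G$ and numbers $\eta_G$ with sum zero, the Cauchy--Schwarz inequality gives
\begin{equation}\label{contrast}
\Var|f|\geq\sum_G\int_G(|f|-N_G)^2dP+\frac{(\sum_G\eta_GN_G)^2}{\sum_G\eta_G^2/P(G)}.
\end{equation}
Put $B:=\tri_1\cup\tri_2$ and $H:=\tri_{31}\cup\tri_{32}$. Call $G$ \emph{cut} if $f$ takes both signs on it. An uncut $\tri_\omega$ contributes $w_\omega\rho$ to the first sum, and an uncut $B$ contributes $\frac1{40}\rho+57.6u^2$. If $G$ is cut and has centroid $z$, then $N_G\leq\max_G|f-f(z)|$, because $N_G$ is convex in $t$. This bound is $2+4u$ for $\tri_1$ and $\tri_2$, it is $1+2u$ for $\tri_{31}$, and it is $1+8u$ for $H$.

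If none of $\tri_1,\tri_2,\tri_3$ is cut, then $\Var|f|\geq\frac7{40}\rho=(56+134.4u^2)/11$. Equality in \eqref{target} then forces $u=0$ and $N_1=N_3$, that is, $t=-1$.

The minimum of $f$ on $\tri_3$ is $f(-8,0)$, so the following cases remain.

\emph{Case 1: $f(-8,0)\geq0$, and $\tri_j$ is cut for $j=1$ or $2$.} Either (a) $u\geq\frac13$, or (b) $u<\frac13$. In (b) we have $t\leq12u-4$, so $N_3\geq8-12u$.

\emph{Case 2: $f(-8,0)<0$ and $u\geq\frac15$.} Then $f<0$ on $\tri_1$. Either (a) $f\leq0$ on $\tri_{31}$, or (b) $\tri_{31}$ is cut, in which case $f>0$ on $\tri_{32}\cup\tri_{33}$.

\emph{Case 3: $f(-8,0)<0$ and $u<\frac15$.} Then $f<0$ on $B$. Either (a) $f\leq0$ on $H$, or (b) $H$ is cut, in which case $f>0$ on $\tri_{33}$.

Apply \eqref{contrast} as follows.
\[\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
&\sum\eta_GN_G&\text{lower bound for }\Var|f|\\ \hline
1a&\text{not used}&\frac3{20}\rho\geq4.36+10.4u^2\\
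1b&N_3-N_j&\frac3{20}\rho+\frac3{20}(6-16u)^2\geq9.76-28.8u+48.8u^2\\
2a&N_1-N_{31}&\frac1{80}\rho+\frac3{40}(7+6u)^2\geq4+6u+2u^2\\
2b&N_1-2N_{31}-N_{32}+2N_{33}&\frac7{200}\rho+\frac9{520}(15+2u)^2\geq4.91+u+2u^2\\
3a&N_B-N_H&\frac3{20}\cdot7^2=7.35\\
3b&N_B-2N_H+N_{33}&\frac{19}{400}\rho+57.6u^2+\frac{18}{395}(10-16u)^2\\
&&\qquad\geq5.93-14.6u+72u^2
\end{array}\]
Each bound exceeds $5.1+1.9u^2$ on its range of $u$. In rows 1b and 3b this holds because the difference has negative discriminant. So \eqref{target} is strict in all these cases.
\end{proof}

\begin{prop}\label{two}
A set of mass $p>0$ and centroid $z$ satisfies
\begin{equation}\label{key}
p(\|z\|^2+72)+\tfrac1{17}pz_1^2\leq72.
\end{equation}
For the price $\pi_0(x):=\|x\|^2+144$ and $n=1,2$ we have $V_n[\pi_0]=V_n=U_n$. The only optimal set of two-means is $\{a(1,2),a(3)\}$.
\end{prop}
\begin{proof}
Call the set $C$. Put $\nu:=z_1^2/68+z_2^2/24$ and $f(x):=z_1x_1/34+z_2x_2/12+1-\nu$. Lemma~\ref{affine} gives $\int|f|\,dP\leq1+\nu$, so
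\[p(1+\nu)=\int_Cf\,dP\leq\frac12\int(|f|+f)\,dP\leq1.\]
Multiplying by $72$ gives \eqref{key}. By \eqref{E}, every cell therefore satisfies
\[E(C)\geq\int_C(\|x\|^2+72)\,dP-72.\]
Summing over the cells gives $V_n[\pi_0]\geq V+72-72n$, which is $U_n$ for $n=1,2$.

Both cells of an optimal set of two-means must give equality. For each of them $z_1=0$, and $z_2\neq0$ since $p<1$. By Lemma~\ref{affine}, $f$ is a nonzero multiple of $x_2+1$, and $C=\{f>0\}$ up to a null set. So the cells are $\tri_1\cup\tri_2$ and $\tri_3$.
\end{proof}

The next lemma says that $\tri_3$ has little mass near its corner $(-8,0)$.

\begin{lemma}\label{corner}
Let $\Lambda(y):=24(y_1+8)+60y_2$ and $J(t):=\int_{\tri_3}(t-\Lambda)_+\,dP$. Then $J(t)\leq t^2/3440$ for $0\leq t\leq288$, and $J(t)\leq t^2/4300$ for $0\leq t\leq72$.
\end{lemma}
\begin{proof}
On $\tri_{31}$ the function $\Lambda$ lies in $[0,168]$ and has mean $108$. On $\tri_{32}\cup\tri_{33}$ it is at least $288$. Hence $J(t)=0.12(t-108)$ on $[168,288]$. The homothety with center $(-8,0)$ and ratio $\frac14$ maps $\tri_3$ onto $\tri_{31}$ and divides masses by $5$, so $J(t)=J(4t)/20$ for $t\leq288$. In particular $J(72)=1.08$, and convexity gives $J(t)\leq0.06375t-3.51$ on $[72,168]$. Both of these linear functions lie below $t^2/3440$. Finally, for $0<t\leq288$, dividing $t$ by $4$ multiplies $J(t)/t^2$ by $\frac45$.
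\end{proof}

We say that a set $\alpha$ \emph{splits} if it has a Voronoi partition in which every cell lies, up to a null set, in one of $\tri_1,\tri_2,\tri_3$.

\begin{prop}\label{small}
For $0\leq n\leq4$ we have $V_n[144]\geq U_3+10.8(3-n)$. For $n=3,4$ the right side equals $U_n$, and every optimal set of $n$-means splits.
\end{prop}
\begin{proof}
\emph{Step 1: passing to vertices.} For $j=1,2$ let $T_j$ be the vertex set of $\tri_j$. Define $P^*$ to agree with $P$ on $\tri_3$, and to give mass $\frac1{10}$ to the apex and $\frac1{20}$ to each base vertex of $\tri_1$ and of $\tri_2$. Then $T_j$ has the same mass and centroid as $\tri_j$. In this proof, cells and their masses, centroids and errors refer to $P^*$. Thus $E(T_j)=4$.

Let $\phi:=36$ at the two apexes, $\phi:=112$ at the four base vertices, and $\phi(y):=\|y-a(3)\|^2+18\leq130$ on $\tri_3$. For a cell $C$, and for a partition $(C_1,\dots,C_n,Q)$, put
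\[\sigma(C):=10.8+E(C)-\int_C\phi\,dP^*,\qquad\Sigma:=\sum_i\sigma(C_i)+\int_Q(144-\phi)\,dP^*.\]
Then $\sigma(T_j)=0$. The cost of the partition at price $144$ is $\Sigma-10.8n+\int\phi\,dP^*$, where $\int\phi\,dP^*=40.4+\frac3{20}V$.

A set $\alpha$ of at most $n$ points induces a partition: discard $x$ if $d(x,\alpha)>12$, and otherwise assign it to a nearest point. Let $D(x):=\min\{d(x,\alpha)^2,144\}$. The function $D(x)-\|x-a(j)\|^2$ is concave, so its integral over $\tri_j$ does not increase when $P$ is replaced by $P^*$. Hence the induced partition satisfies
\begin{equation}\label{sweep}
\int D\,dP\geq\int D\,dP^*+\tfrac1{40}V-8\geq U_3+10.8(3-n)+\Sigma.
\end{equation}
For either measure, the least cost at price $144$ equals the least integral of $D$ over $\alpha\subset\tri$, and it is attained by compactness. We shall prove the following.

\emph{Claim. If a partition minimizes $\Sigma$ and has $\Sigma\leq0$, then $\Sigma=0$, $Q$ is null, and $T_1,T_2$ are cells up to null sets.}

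The Claim and \eqref{sweep} give the lower bound. If $n=3,4$ and $\alpha$ is optimal, then $\int D\,dP\leq U_n$, so the Claim applies to the partition induced by $\alpha$. Voronoi regions are convex, so those containing $T_1$ and $T_2$ contain $\tri_1$ and $\tri_2$. The other regions cover almost all of $\tri_3$, and so $\alpha$ splits.

\emph{Step 2: bounds for one cell.} Let $A\subset\tri_3$ have mass $m$ and centroid $c$. Applying \eqref{key} to $S_3^{-1}A$ gives
\begin{equation}\label{top}
\sigma(A)=10.8-m(\|c-a(3)\|^2+18)\geq\tfrac1{17}mc_1^2\geq0.
\end{equation}
Also $\sigma(A)\geq10.8-130m$. Put $k(x,y):=\phi(x)+\phi(y)-\|x-y\|^2$. By \eqref{E},
\begin{equation}\label{kernel}
P^*(C)\sigma(C)=10.8P^*(C)-\frac12\int_C\int_Ck\,dP^*dP^*.
\end{equation}
On $T_1\times T_2$ we have $k\leq-32$. For $y=(\xi-8,\eta)\in\tri_3$ and $x=(-12,-4)$, $(-8,-8)$, $(-16,-8)$, the values of $k(x,y)$ are
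\begin{equation}\label{values}
102-24\xi-48\eta,\qquad50-16\xi-72\eta,\qquad-14-32\xi-72\eta.
\end{equation}
Their $P^*$-average is $60-\Lambda(y)$. Since $\xi,\eta\geq0$, each is at most its constant term minus $\frac23\Lambda(y)$.

Call a cell \emph{full} if it has the form $T_j\cup A$ with $A\subset\tri_3$. By \eqref{kernel},
\begin{equation}\label{full}
\sigma(T_1\cup A)=\frac m{1+5m}\big(\Lambda(c)-60+5\sigma(A)\big).
\end{equation}
Now use $\Lambda(c)\geq t-J(t)/m$ and Lemma~\ref{corner}. For $m\leq\frac1{30}$, taking $t=2150m$ shows that the bracket is at least $425m-6\geq(1+5m)(390m-6)$. For $m\geq\frac1{30}$ the bracket is at least $1$: take $t=1720m$ if $m\leq\frac16$, and $t=288$ otherwise. So, for $j=1$ and by reflection for $j=2$,
\begin{equation}\label{fullbound}
\sigma(T_j\cup A)\geq\begin{cases}390m^2-6m\geq-\frac3{130}&\text{if }m\leq\frac1{30},\\[2pt] \frac1{35}>\frac3{130}&\text{if }m\geq\frac1{30}.\end{cases}
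\end{equation}

Next let $C=K_1\cup K_2\cup A$ be a cell that is not full, where $K_j\subset T_j$ has mass $\mu_j$. We show that
\begin{equation}\label{notfull}
\sigma(C)\geq0.6(\mu_1+\mu_2).
\end{equation}
By \eqref{top}, \eqref{kernel} and \eqref{values},
\[P^*(C)\sigma(C)\geq\mu_1\tau_1+\mu_2\tau_2+32\mu_1\mu_2.\]
Here $\tau_j:=-J(60)\geq-0.84$ if $K_j=T_j$. For any other nonempty $K_j$,
\[\tau_j:=\sigma(K_j)-\tfrac23J(\tfrac32\kappa)\geq\sigma(K_j)-\tfrac3{6880}\kappa^2,\]
where $\kappa$, given below, bounds the average over $K_j$ of the constant terms in \eqref{values}.
\[\begin{array}{c|c|c|c}
K_j&\text{one vertex}&\text{apex and a base vertex}&\text{both base vertices}\\ \hline
\sigma(K_j)&\geq5.2&56/15&1.2\\
\kappa&102&254/3&18
\end{array}\]
Each column gives $\tau_j\geq0.6$. If $K_j=T_j$, then $\mu_j\tau_j$ falls short of $0.6\mu_j$ by at most $0.288$. But then both $K_1$ and $K_2$ are nonempty, so $32\mu_1\mu_2\geq0.32$, and this term is $1.28$ if $K_1=T_1$ and $K_2=T_2$. As $P^*(C)\leq1$, \eqref{notfull} follows.

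\emph{Step 3: proof of the Claim.} Only full cells can have $\sigma<0$, and $144-\phi\geq14$ everywhere. If some $T_j$ were not in a full cell, we would have $\Sigma\geq0.6\cdot\frac15-\frac3{130}>0$. So there are two full cells $T_j\cup A_j$, and the other $n-2$ cells, the \emph{upper cells}, lie in $\tri_3$. Put $m_j:=P(A_j)$, $e_j:=\sigma(T_j\cup A_j)$ and $m:=m_1+m_2$. By \eqref{fullbound} both $m_j$ are less than $\frac1{30}$, and
\begin{equation}\label{budget}
\begin{gathered}
0\geq\Sigma\geq e_1+e_2+14P(Q)+\sum_{C\text{ upper}}\sigma(C),\\
e_1+e_2\geq195m^2-6m\geq-\tfrac3{65}.
\end{gathered}
\end{equation}
Thus $m\leq\frac2{65}$ and $P(Q)\leq\frac3{910}$, so $R:=A_1\cup A_2\cup Q$ has mass $r<0.035$. In particular there is an upper cell, and $n\geq3$. By \eqref{budget} it remains to show that $m=0$.

Let $n=3$. The upper cell is $C=\tri_3\setminus R$, and its centroid is within $\sqrt{112}\,r/(0.6-r)$ of $a(3)$. So $\sigma(C)\geq18r-112r^2/(0.6-r)\geq11r$ by \eqref{top}. Then $0\geq11r-6m$, which gives $m=0$.

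Let $n=4$, and suppose that $m>0$. After a reflection, $m_1>0$ and $e_1\leq0$. Then $m_1\leq\frac1{65}$, and by \eqref{full} the centroid $c$ of $A_1$ has $\Lambda(c)\leq6+650m_1\leq16$. Hence $c_2<\frac13$. We shall lower $\Sigma$ by moving $A_1$ to an upper cell.

Let an upper cell have mass $p$ and centroid $b=a(3)+(\xi,\eta)$, so $|\eta|\leq4$. It has $\sigma\leq\frac3{65}$, so \eqref{top} gives
\[p(\xi^2+3\eta^2+18)>10.75>13p\xi^2.\]
It follows that $4\xi^2\leq\eta^2+6$, and then that $p(\eta^2+6)>3.3$. So both upper cells have $p>0.15$. Hence both have $p<0.45$, and therefore $|\eta|>1$. The sum of their two values of $p\eta$ is $\int_R(4-y_2)\,dP\leq4r<0.14$, so one of them has $-4\leq\eta<-1$. For that cell, using $16|\xi|\leq4\xi^2+16$,
\[\|c-b\|^2-\|c-a(3)\|^2\leq\xi^2+16|\xi|+3\eta^2-22|\eta|\leq\tfrac{17}4\eta^2-22|\eta|+\tfrac{47}2<12.\]
Moving $A_1$ to this cell changes $\Sigma$ by at most
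\[-e_1+\int_{A_1}(\|y-b\|^2-\phi)\,dP\leq m_1\big(6+\|c-b\|^2-\|c-a(3)\|^2-18\big)<0.\]
This contradicts minimality and proves the Claim.
\end{proof}

All remaining values of $n$ are now handled at once.

\begin{prop}\label{large}
For every $n\geq3$ we have $V_n[144]=V_n=U_n$, and every optimal set of $n$-means splits.
\end{prop}
\begin{proof}
Let $\delta:=\sup_{k\geq3}(U_k-V_k[144])$, so that $0\leq\delta\leq V$. For all $k\geq0$,
\begin{equation}\label{lines}
\begin{aligned}
V_k[\pi_0]+k\lambda&\geq F(\lambda)-\delta&&\text{if }0<\lambda\leq129.6,\\
V_k[144]+k\lambda&\geq F(\lambda)-\delta&&\text{if }0<\lambda\leq10.8.
\end{aligned}
\end{equation}
For $k\geq3$ this follows from the definition of $\delta$, as $\pi_0\geq144$. For $k\leq2$ the first line follows from Proposition~\ref{two} and $V_0[\pi_0]=V+144$. The left side of the second line is then at least $U_3+3\lambda$, by Proposition~\ref{small}.

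Define $\pi:=36$ on $\tri_3$, and $\pi(x):=\|x-a(j)\|^2+9\leq37$ on $\tri_j$ for $j=1,2$. These are the prices $144$ and $\pi_0$, rescaled to the three triangles. If $x$ and $y$ lie in different triangles, then
\[\pi(x)+\pi(y)<\|x-y\|^2.\]
Indeed, $\tri_1$ and $\tri_2$ are at distance $16$. For $y\in\tri_3$ and $j=1,2$, the function $\|x-y\|^2-\|x-a(j)\|^2$ is affine in $x$, and it is at least $52>36+9$ at each vertex of $\tri_j$.

For a cell $C$ put $C^j:=C\cap\tri_j$. The last inequality and \eqref{E} give
\[P(C)E(C)\geq\sum_{j=1}^3P(C^j)\Big(E(C^j)+\int_{C\setminus C^j}\pi\,dP\Big).\]
So $E(C)\geq E(C^j)+\int_{C\setminus C^j}\pi\,dP$ for some $j$, with strict inequality if $C$ has positive mass in two triangles. In other words, at price $\pi$ each cell can be trimmed to one triangle without raising the cost.

Let $n\geq5$, and take a partition with $n$ cells and cost $L$ at price $144$. Lower the price to $\pi$ and trim every cell. If $n_j$ cells go to $\tri_j$, then
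\[L\geq\tfrac1{80}V_{n_1}[\pi_0]+\tfrac1{80}V_{n_2}[\pi_0]+\tfrac3{20}V_{n_3}[144],\qquad n_1+n_2+n_3=n.\]
Since $g_n\leq1.62$, we may apply \eqref{lines} with $\lambda=g_n/w_j$. By Lemma~\ref{lagrange},
\begin{equation}\label{contract}
L\geq\sum_{j=1}^3w_j\big(F(g_n/w_j)-\delta\big)-ng_n=U_n-\tfrac7{40}\delta.
\end{equation}
Together with Proposition~\ref{small} for $n=3,4$, this gives $\delta\leq\frac7{40}\delta$. Hence $\delta=0$, and $U_n\leq V_n[144]\leq V_n\leq U_n$.

A Voronoi partition of an optimal set with $n\geq5$ gives equality in \eqref{contract}. So none of its cells has positive mass in two triangles.
\end{proof}

We can now prove the induction formula.

\begin{theorem}\label{main}
For every $n\geq1$ we have $V_n=U_n$, and the optimal sets of $n$-means are exactly the sets $\alpha(\Gamma)$, where $\Gamma$ is a greedy family of $n-1$ blocks. For $\alpha_n\in\mathcal C_n$ and $a\in\alpha_n$ put
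\[\tilde E(a):=\begin{cases}E(\tri_\omega)&\text{if }a=a(\omega),\\ \frac{96}{47}E(\tri_{\omega1}\cup\tri_{\omega2})&\text{if }a=a(\omega1,\omega2),\end{cases}\]
and let $W(\alpha_n)$ be the set of elements of $\alpha_n$ at which $\tilde E$ is largest. For $a\in W(\alpha_n)$ put
\[\alpha_{n+1}(a):=\begin{cases}(\alpha_n\setminus\{a\})\cup\{a(\omega1,\omega2),a(\omega3)\}&\text{if }a=a(\omega),\\ (\alpha_n\setminus\{a\})\cup\{a(\omega1),a(\omega2)\}&\text{if }a=a(\omega1,\omega2).\end{cases}\]
Then $\alpha_{n+1}(a)$ is an optimal set of $(n+1)$-means, and every optimal set of $(n+1)$-means arises in this way. In particular,
\[\card(\mathcal C_{n+1})=\card\Big(\bigcup_{\alpha_n\in\mathcal C_n}\{\alpha_{n+1}(a):a\in W(\alpha_n)\}\Big).\]
\end{theorem}
\begin{proof}
Propositions~\ref{two} and~\ref{large} give $V_n=U_n$, so every $\alpha(\Gamma)$ is optimal by Note~\ref{upper}. We prove the converse by induction. It is clear for $n=1$, and Proposition~\ref{two} gives it for $n=2$.

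For $n\geq3$ an optimal set $\alpha$ splits. So $\alpha=\bigcup_jS_j(\beta_j)$, where $\beta_j$ has $n_j\geq1$ elements, $n_1+n_2+n_3=n$, and
\[V_n=\sum_jw_jV(P;\beta_j)\geq\sum_jw_jV_{n_j}\geq V_n.\]
The last step holds because the images under $S_j$ of optimal sets of $n_j$-means have at most $n$ points in all. Thus each $\beta_j$ is optimal, and $\beta_j=\alpha(\Gamma_j)$ with $\Gamma_j$ greedy. The family $\Gamma:=\{\tri,\tri_1\cup\tri_2\}\cup\bigcup_jS_j(\Gamma_j)$ has $n-1$ blocks and total gain
\[129.6+\sum_jw_j(V-V_{n_j})=V-V_n=g_1+\dots+g_{n-1}.\]
So $\Gamma$ is greedy, and $\alpha=\alpha(\Gamma)$.

A block of largest gain outside a greedy family $\Gamma$ is a leaf of $\Gamma$, since its ancestors have larger gains. Hence $\Gamma\cup\{G\}$, with $G\notin\Gamma$, is greedy exactly when $G$ is a leaf of largest gain. Every nonempty greedy family arises in this way, as one sees by deleting a member of least gain. Finally, $E(\tri_\omega)=w_\omega V$ and $E(\tri_{\omega1}\cup\tri_{\omega2})=\frac{47}{120}w_\omega V$. So a leaf with centroid $a$ has gain $\frac{11}{24}\tilde E(a)$ in both cases, and the leaves of largest gain correspond to $W(\alpha_n)$.
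\end{proof}

\section{Some results and observations}
We return to the original scale, in which $V_n=U_n/1024$ and $V=\frac{27}{176}$. Since $V(P;\alpha(\Gamma))$ equals the sum of the errors of the leaves of $\Gamma$, the leaves form a Voronoi partition. By Proposition~\ref{standard}, distinct greedy families therefore give distinct optimal sets. So if $n\geq2$, and $i$ gains are larger than $g_{n-1}$ while $\ell$ gains equal it, then
\[\card(\mathcal C_n)=\binom{\ell}{n-1-i}.\]
The optimal set is unique for $n\leq7$. Some values are listed below.
\[\begin{array}{c|ccccccc}
n&5&6&7&8&9&10&11\\ \hline
2816000\,V_n&22140&17685&14121&11646&9171&7191&5211\\
\card(\mathcal C_n)&1&1&1&2&1&2&1
\end{array}\]

\begin{remark}\label{counter}
The weight $\frac{96}{47}$ cannot be dropped. The optimal set of six-means, here and in \cite{PR}, is
\[\{a(1),\ a(2),\ a(31),\ a(32),\ a(331,332),\ a(333)\}.\]
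Its cells of largest error are $\tri_1$ and $\tri_2$, each with error $\frac1{80}V$. The pair $\tri_{331}\cup\tri_{332}$ has the smaller error $\frac{141}{16000}V$. The unweighted rule thus divides $\tri_1$ or $\tri_2$, and gives the distortion error $\frac{15210}{2816000}$, which is the value of $V_7$ reported in \cite{PR}. Dividing the pair instead gives
\[\{a(1),\ a(2),\ a(31),\ a(32),\ a(331),\ a(332),\ a(333)\},\]
whose distortion error is only $\frac{14121}{2816000}$.
\end{remark}

\end{document}
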